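\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\range}{range}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\iu}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Linear Regret in\\ Time-Varying Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Time-Varying Bayesian Optimization~(TVBO), an algorithm follows the maximum of a moving Gaussian objective through noisy point queries. Bardou and Thiran proved that every algorithm has linear expected regret when the temporal spectral density has a continuous part. Can this be seen without studying the posterior of the algorithm? We show that it can. We read the observational noise off a random field with the same spatial correlation as the objective. Given the past noisy fields, the best prediction of the objective is distributed as a shrunken copy of it, and the bound follows by comparing two expected maxima. The proof gives the full theorem, under the same assumptions and with its stated constants. It also replaces a regret slope that is exponentially small in the inverse prediction error by one that is linear in the prediction error.
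\end{abstract}

\section{Introduction} \label{sec:intro}

An optimizer that tracks a moving objective $f(\bm x, t)$ must choose each query from noisy observations of the past. TVBO models $f$ as a Gaussian Process~(GP) whose covariance is the product of a spatial kernel $k_S$ and a temporal kernel $k_T$. For Markovian dynamics, \citet{bogunovic2016} showed that linear regret is unavoidable, and \citet{mandl2026} recently sharpened the upper bounds on its slope. Worst-case lower bounds under a variation budget, a different model, are given by \citet{cai2025}.

For general stationary dynamics, the reference result is the main theorem of \citet[Theorem~3.1]{bardou2025}. If the spectral density of $k_T$ has a continuous part, the temporal process has a positive asymptotic prediction error $e_\infty$, and every algorithm loses at least a constant $c > 0$ per step in expectation. Their proof, the only one we know of at this generality, compares the query with a distant point and bounds the posterior variance and mean of the gap. The main effort goes into the variance, because the past queries lie at arbitrary, adaptively chosen locations.

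In this paper, we remove these locations from the problem. An algorithm sees the noise at only one point per step, so we are free to choose how the noise is correlated across space. We give it the correlation $k_S$ and reveal all the past noisy fields. Signal and noise then have the same spatial structure, and a single scalar regression predicts the objective everywhere. Our contributions are the following:
\begin{enumerate}[label=(\roman*), leftmargin=*, itemsep=1pt, topsep=2pt]
    \item \textbf{A shorter proof.} We prove every claim of the theorem of Bardou and Thiran (Corollary~\ref{cor:bt}). We use none of their lemmas, and we do not invoke the Kolmogorov--Szeg\H{o} formula.
    \item \textbf{A larger slope.} The argument bounds the expected regret per step from below by $\bar R e_\infty/4$, where $\bar R$ is the expected spatial range of the objective (Theorem~\ref{thm:main}). By comparison, $c \leq (\bar R/2)\exp(-1/e_\infty)$.
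\end{enumerate}
Table~\ref{tab:compare} compares the two proofs. The upper bound of \citet{bardou2025} for GP-UCB under purely discrete spectra is a separate result, which we do not revisit.

\begin{table}[t]
  \caption{Ingredients of the two proofs of the linear lower bound.}
  \label{tab:compare}
  \centering
  \small
  \begin{tabular}{lp{6.1cm}p{4.7cm}}
    \toprule
    & \citet{bardou2025} & This paper\\
    \midrule
    Object studied & Posterior law of the gap between the query and the farthest vertex & Expected value of the query\\
    Reduction to a sequence & Projection of each observation on the gap, then a chain of variance comparisons with auxiliary noise & Noise fields with correlation $k_S$\\
    From variance to regret & Markov's inequality and the positive part of a Gaussian & Scaling of the supremum\\
    Spectral input & Kolmogorov--Szeg\H{o} formula & Jensen's inequality and formula\\
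    \midrule
    Slope obtained & At most $(\bar R/2)\exp(-1/e_\infty)$ & At least $\bar R e_\infty/4$\\
    \bottomrule
  \end{tabular}
\end{table}

\section{Background and Core Assumptions}

\subsection{Time-Varying Bayesian Optimization}

\paragraph{Algorithms.} At time $t_i$, the algorithm picks $\bm x_i$ in a domain $\mathcal{S}$ and receives $y_i = f_i(\bm x_i) + \epsilon_i$, where $f_i = f(\cdot, t_i)$. The noises $\epsilon_i \sim \mathcal{N}(0, \sigma_0^2)$, with $\sigma_0 > 0$, are i.i.d.\ and independent of $f$. A \emph{TVBO algorithm} chooses $\bm x_i$ measurably from the earlier queries and observations and from a random seed $U$, which is independent of $(f, (\epsilon_i)_i)$.

\paragraph{Regret.} The instantaneous and cumulative regrets are $r_i = \sup f_i - f_i(\bm x_i)$ and $R_n = \sum_{i=1}^n r_i$. Suprema and infima of functions are taken over $\mathcal{S}$. Throughout, $g_S \sim \GP(0, k_S)$, $\range(g_S) = \sup g_S - \inf g_S$ and $\bar R = \E[\range(g_S)]$. Since $g_S$ and $-g_S$ have the same law, $\E[\sup g_S] = \bar R/2$.

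\subsection{Core Assumptions}

We work throughout under the four assumptions of \citet{bardou2025}.

\begin{assumption}[Prior] \label{ass:prior}
    $\mathcal{S} = [0, 1]^d$ and $f \sim \GP(0, k)$.
\end{assumption}

\begin{assumption}[Separability] \label{ass:cov}
    $k((\bm x, t), (\bm x', t')) = k_S(\bm x, \bm x')k_T(t - t')$ for stationary kernels with $k_S(\bm x, \bm x) = k_T(0) = 1$. The kernel $k_S$ is continuous, and smaller than $1$ off the diagonal. Moreover, $k_T(t) = \int_{\mathbb{R}} S_T(\omega)e^{2\pi\iu\omega t}d\omega$, where $S_T$ is the sum of an even integrable function $S_T^c \geq 0$ (its \emph{continuous part}) and of Dirac deltas with nonnegative weights.
\end{assumption}

\begin{assumption}[Regular Sampling] \label{ass:sampling}
    $t_i = i\Delta$ for some fixed $\Delta > 0$.
\end{assumption}

\begin{assumption}[Spatial Regularity] \label{ass:lip}
    For some $a \geq 1$ and $b > 0$, we have $\Prob\left[\sup|\partial g_S/\partial x_j| > u\right] \leq a\exp(-u^2/b^2)$ for all $u > 0$ and $1 \leq j \leq d$.
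\end{assumption}

By Assumption~\ref{ass:lip} and the mean value theorem, $g_S$ is Lipschitz with the square-integrable constant $\sum_j \sup|\partial g_S/\partial x_j|$. Hence, $g_S$ has continuous paths and $\E[\sup|g_S|^2] < \infty$. This is our only use of that assumption. It makes the suprema and the evaluations at random points below measurable and square-integrable.

\subsection{Predicting the Temporal Process} \label{sec:prediction}

Consider the model without space. Let $(X_i)_{i \geq 1}$ be centered Gaussian with $\Cov(X_i, X_j) = k_T(t_i - t_j)$, and let $(Y_i)_{i \geq 1}$ be obtained from it by adding independent $\mathcal{N}(0, \sigma_0^2)$ noises. Let $\hat X_n$ be the orthogonal projection in $L^2$ of $X_n$ on the span of $Y_1, \cdots, Y_{n-1}$, with $\hat X_1 = 0$. The \emph{prediction error} is
\begin{equation} \label{eq:error}
    e_{n-1} = \Var[X_n - \hat X_n] = 1 - \Var[\hat X_n] \in [0, 1].
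\end{equation}
As in \citet{bardou2025}, the folded spectral density, the information rate and the asymptotic prediction error are
\begin{equation} \label{eq:defs}
    s_\Delta(\theta) = \frac{1}{\Delta}\sum_{\ell \in \mathbb{Z}} S_T^c\left(\frac{\theta + 2\pi\ell}{2\pi\Delta}\right), \quad
    \rho = \frac{1}{4\pi}\int_{-\pi}^{\pi}\log\left(1 + \frac{s_\Delta(\theta)}{\sigma_0^2}\right)d\theta, \quad
    e_\infty = \sigma_0^2\left(e^{2\rho} - 1\right).
\end{equation}
We treat~\eqref{eq:defs} as the definition of $e_\infty$ and never use the fact that $e_n \to e_\infty$. For any measurable $2\pi$-periodic $q \geq 0$, substituting $\theta = 2\pi\Delta\omega$ and cutting the line into periods gives
\begin{equation} \label{eq:fold}
    \int_{\mathbb{R}} q(2\pi\Delta\omega)S_T^c(\omega)d\omega = \frac{1}{2\pi}\int_{-\pi}^{\pi} q(\theta)s_\Delta(\theta)d\theta.
\end{equation}
The case $q = 1$ shows that $s_\Delta$ is integrable, so that $\rho$ is finite. It also shows that $e_\infty > 0$ exactly when $\int S_T^c > 0$, a condition that we write $S_T^c \neq 0$.

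\section{Prediction Error Turns Into Regret} \label{sec:main}

Our bound is the product of a spatial factor and a temporal factor.

\begin{theorem} \label{thm:main}
    For every TVBO algorithm and every $n \geq 1$,
    \begin{equation} \label{eq:main}
        \E[r_n] \geq \frac{\bar R}{2}\left(1 - \sqrt{1 - e_{n-1}}\right) \geq \frac{\bar R}{2}\left(1 - \sqrt{1 - e_\infty}\right) \geq \frac{\bar R e_\infty}{4}.
    \end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:main}, has three steps. (i)~We realize each observation as the value at $\bm x_i$ of a field $F_i = f_i + N_i$, where $N_i \sim \GP(0, \sigma_0^2 k_S)$. (ii)~The weights of the scalar predictor $\hat X_n$, applied to $F_1, \cdots, F_{n-1}$, give a field distributed as $\sqrt{1 - e_{n-1}}\,g_S$. The remainder of $f_n$ is centered and independent of the query. The query therefore collects, on average, at most a fraction $\sqrt{1 - e_{n-1}}$ of the expected maximum. (iii)~Jensen's inequality gives $e_{n-1} \geq e_\infty$.

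The theorem of Bardou and Thiran follows by comparing constants and applying the Cauchy--Schwarz inequality (Appendix~\ref{app:bt}).

\begin{corollary}[Theorem~3.1 of \citealp{bardou2025}] \label{cor:bt}
    Suppose that $S_T^c \neq 0$. Let $\Psi(z) = z\Phi(z) + \phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density, and set
    \begin{equation*}
        c_S = \min_{\|\bm u - \bm v\|_2 \geq 1/2}\left(1 - k_S(\bm u, \bm v)\right), \qquad \sigma_\star^2 = 2c_Se_\infty, \qquad c = \frac{\sigma_\star}{2}\Psi\left(-\frac{2\bar R}{\sigma_\star}\right).
    \end{equation*}
    Every TVBO algorithm satisfies $\E[R_n] \in \Theta(n)$ and, for all $n \geq 1$,
    \begin{equation*}
        \E[r_n] \geq c > 0 \qquad \text{and} \qquad \Prob\left[R_n \geq \frac{cn}{2}\right] \geq \frac{c^2}{4\E[\range(g_S)^2]}.
    \end{equation*}
\end{corollary}

\paragraph{Relation to Existing Arguments.} The idea that the scalar prediction error governs the regret is due to \citet{bardou2025}, and so is the second-moment step that ends Appendix~\ref{app:bt}. Revealing entire past slices is also an existing device. The lower bound of \citet{bogunovic2016} holds with full information, and \citet[Appendix~E.2]{bardou2025} simulate an oracle that maximizes its posterior mean after seeing a grid with independent noise at each point. That oracle faces a different prediction problem for each spatial eigenvalue. Our choice of noise makes all these problems identical, and it is the new ingredient here. It has two relatives in other fields. \citet{sato1978} bounds the capacity of broadcast channels by choosing a joint law for noises of which only the marginals matter. In geostatistics, the reduction of multivariate to scalar prediction under proportional covariances is known as autokrigeability~\citep{wackernagel2003}. Finally, Step~(iii) is the classical easy half of Szeg\H{o}'s theorem~\citep{grenander1958}, which we prove in full.

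\paragraph{Markovian Dynamics.} In the model of \citet{bogunovic2016}, $X_n = \sqrt{1 - \varepsilon}\,X_{n-1} + \sqrt{\varepsilon}\,\xi_n$, where $\xi_n \sim \mathcal{N}(0, 1)$ is independent of the past. Thus $e_{n-1} \geq \varepsilon$, and~\eqref{eq:main} gives $\E[R_n] \geq \bar R\varepsilon n/4$. This is the $\Omega(\varepsilon n)$ rate of their Theorem~4.1, with an explicit constant and without their condition on second derivatives.

\paragraph{On the Constant.} The first inequality in~\eqref{eq:main} is an equality for an oracle that sees $F_1, \cdots, F_{n-1}$ and maximizes its prediction. It is an equality for every algorithm when the slices $f_i$ are independent. For orders of magnitude, we can use the simulations of \citet[Table~3]{bardou2025}, in which the regret of random search estimates $\bar R/2 \approx 1.5$. For their undersampled sinc$^2$ kernel ($e_\infty \approx 0.98$), the middle bound of~\eqref{eq:main} is about $1.3$, and their best algorithm reaches $1.41$. For their RBF kernel ($e_\infty \approx 0.0096$), it is about $0.007$. This is far above $c < 10^{-44}$, but still well below the observed $0.39$.

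\section{Conclusion}

When the noise is given the spatial correlation of the objective, the linear lower bound for TVBO reduces to one scalar regression and the scaling of a supremum. \citet{bardou2025} ask whether the proportionality between regret and $e_\infty$ suggested by their experiments can be made precise. Theorem~\ref{thm:main} gives one direction for all algorithms with point queries, with a factor that depends only on the spatial prior. We do not prove a matching upper bound. Such a bound would have to account for the cost of exploration, which our argument ignores.

\appendix

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

Fix an algorithm and $n \geq 1$. Write the projection of Section~\ref{sec:prediction} as $\hat X_n = \sum_{i<n}\lambda_iY_i$, with deterministic weights $\lambda_i$.

\paragraph{Step 1 (The noise is read off a field).} Let $N_1, N_2, \cdots$ be i.i.d.\ copies of $\sigma_0g_S$, independent of $(f, U)$, and run the algorithm with $\epsilon_i = N_i(\bm x_i)$. The query $\bm x_i$ and the earlier noises are functions of $(f, U, N_1, \cdots, N_{i-1})$, of which $N_i$ is independent. Given these variables, $\epsilon_i$ has law $\mathcal{N}(0, \sigma_0^2)$, because $k_S(\bm x, \bm x) = 1$ for every $\bm x$. The $\epsilon_i$ are therefore i.i.d.\ and independent of $(f, U)$, as the model requires, and the law of $r_n$ is unchanged.

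Set $F_i = f_i + N_i$. Since $y_i = F_i(\bm x_i)$, induction shows that $\bm x_n$ is a function of $(U, F_1, \cdots, F_{n-1})$.

\paragraph{Step 2 (The prediction is a shrunken copy of the objective).} The fields $f_n, F_1, \cdots, F_{n-1}$ are centered, jointly Gaussian and jointly independent of $U$. By separability and the choice of the $N_i$,
\begin{align*}
    \Cov(F_i(\bm x), F_j(\bm x')) &= k_S(\bm x, \bm x')\,\Cov(Y_i, Y_j),\\
    \Cov(f_n(\bm x), F_j(\bm x')) &= k_S(\bm x, \bm x')\,\Cov(X_n, Y_j).
\end{align*}
Let $\hat f = \sum_{i<n}\lambda_iF_i$. By bilinearity and~\eqref{eq:error}, for all $j < n$,
\begin{align*}
    \Cov\big(f_n(\bm x) - \hat f(\bm x), F_j(\bm x')\big) &= k_S(\bm x, \bm x')\,\Cov(X_n - \hat X_n, Y_j) = 0,\\
    \Cov\big(\hat f(\bm x), \hat f(\bm x')\big) &= k_S(\bm x, \bm x')\,\Var[\hat X_n] = (1 - e_{n-1})\,k_S(\bm x, \bm x').
\end{align*}
By the first identity, the centered field $f_n - \hat f$ is independent of $(U, F_1, \cdots, F_{n-1})$, hence of $\bm x_n$. By the second, $\hat f$ has the law of $\sqrt{1 - e_{n-1}}\,g_S$. Therefore,
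\begin{equation*}
    \E[f_n(\bm x_n)] = \E[\hat f(\bm x_n)] \leq \E[\sup\hat f] = \sqrt{1 - e_{n-1}}\;\frac{\bar R}{2}.
\end{equation*}
Subtracting this from $\E[\sup f_n] = \bar R/2$ proves the first inequality in~\eqref{eq:main}.

\paragraph{Step 3 (The prediction error is at least $e_\infty$).} Let $p(z) = 1 - \sum_{i<n}\lambda_iz^{n-i}$. Separating signal and noise in $X_n - \hat X_n$, we get
\begin{align*}
    e_{n-1} + \sigma_0^2 &= \int_{\mathbb{R}}\big|p(e^{2\pi\iu\Delta\omega})\big|^2S_T(\omega)d\omega + \sigma_0^2\Big(1 + \sum_{i<n}\lambda_i^2\Big)\\
    &\geq \frac{1}{2\pi}\int_{-\pi}^{\pi}\big|p(e^{\iu\theta})\big|^2\left(s_\Delta(\theta) + \sigma_0^2\right)d\theta,
\end{align*}
where we dropped the Dirac deltas, then used~\eqref{eq:fold} on the first term and Parseval's identity on the second. For a polynomial with $p(0) = 1$, Jensen's formula~\citep[Theorem~15.18]{rudin1987} states that $\frac{1}{2\pi}\int_{-\pi}^{\pi}\log|p(e^{\iu\theta})|d\theta = \sum_\zeta\log(1/|\zeta|) \geq 0$, where $\zeta$ runs over the zeros of $p$ in the unit disk, with multiplicity. By concavity of the logarithm,
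\begin{equation*}
    \log\left(e_{n-1} + \sigma_0^2\right) \geq \frac{1}{2\pi}\int_{-\pi}^{\pi}\log\big|p(e^{\iu\theta})\big|^2d\theta + \frac{1}{2\pi}\int_{-\pi}^{\pi}\log\left(s_\Delta(\theta) + \sigma_0^2\right)d\theta \geq \log\sigma_0^2 + 2\rho.
\end{equation*}
Thus $e_\infty \leq e_{n-1} \leq 1$, which gives the second inequality in~\eqref{eq:main}. The third one is $\sqrt{1 - u} \leq 1 - u/2$. \qed

\section{Proof of Corollary~\ref{cor:bt}} \label{app:bt}

\paragraph{Step 1 (Comparison of the constants).} We have $0 < e_\infty \leq 1$ by Section~\ref{sec:prediction} and Step~3 above. By compactness and Assumption~\ref{ass:cov}, the minimum $c_S$ is attained at some pair $(\bm u, \bm v)$ and is positive. Since $g_S(\bm u) - g_S(\bm v) \sim \mathcal{N}(0, 2c_S)$,
\begin{equation*}
    \bar R \geq \E|g_S(\bm u) - g_S(\bm v)| = 2\sqrt{c_S/\pi} \geq \sqrt{c_S}.
\end{equation*}
Hence, $z = 2\bar R/\sigma_\star$ satisfies $z^2/2 \geq 1/e_\infty \geq 1$. Moreover, $\Psi(-z) = \int_z^\infty(u - z)\phi(u)du$ lies in $(0, \phi(z)]$. Using $\exp(u) \geq 2u$ for the last inequality,
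\begin{equation*}
    0 < c = \frac{\bar R}{z}\Psi(-z) \leq \bar R\,\phi(z) \leq \frac{\bar R}{2}\exp\left(-\frac{1}{e_\infty}\right) \leq \frac{\bar Re_\infty}{4}.
\end{equation*}
Theorem~\ref{thm:main} now gives $\E[r_n] \geq c$ for all $n$.

\paragraph{Step 2 (Cumulative regret).} We have $0 \leq r_i \leq \range(f_i)$, and each $f_i$ has the law of $g_S$. Thus $cn \leq \E[R_n] \leq \bar Rn$, so that $\E[R_n] \in \Theta(n)$, and $\E[R_n^2] \leq n^2\E[\range(g_S)^2]$. Splitting on the event $\{R_n \geq cn/2\}$ and applying the Cauchy--Schwarz inequality,
\begin{equation*}
    cn \leq \E[R_n] \leq \frac{cn}{2} + n\sqrt{\E[\range(g_S)^2]\;\Prob[R_n \geq cn/2]}.
\end{equation*}
Rearranging gives the bound on the probability. The same computation applies with the larger constant $\bar Re_\infty/4$ in place of $c$. \qed

\end{document}
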